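# Replacing Whole Teams by Finitely Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee proved that a learner with $k$ boolean queries can learn a concept that is out of reach for every team of $2^k-1$ $BC^a$ learners. We strengthen this separation to a proper inclusion, in a language whose queries are useless unless they mention the target function. The language consists of three computable unary functions and can be chosen so that it does not decide the halting problem. In it, $k$ queries simulate *every* team of $2^k-1$ $BC^a$ learners. For $EX^a$ and $BC$ they have exactly the power of a team of $2^k$ learners. For $BC^a$ with $a\ge1$, we show that no language with a limit-computable theory reaches $2^k$. These results settle a precise form of Lee's problem on simulating teams by queries.

## 1 Introduction

A concept is a collection of computable functions from $\mathbb N$ to $\mathbb N$. An inference machine reads $f(0),f(1),\dots$ and conjectures a program after each value. It *$EX$-learns* $f$ if its conjectures converge to a program for $f$ [Gol67]. It *$BC$-learns* $f$ if almost all of them compute $f$. The criteria $EX^a$ and $BC^a$ allow these programs to be wrong or undefined on $a$ arguments [CS83].

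There are two standard ways to gain power. A *team* succeeds when one of its members does [Smi82], and $[1,n]\mathcal I$ denotes the concepts learnable by a team of $n$ machines under the criterion $\mathcal I$. A *query inference machine* asks a teacher questions about $f$ in a logical language $L$ [GS92]. The two models were compared in [GKP+95].

Lee [Lee05] introduced the type $Q\mathcal I(L)\langle k\rangle$, in which at most $k$ questions are allowed. His main theorem says that, for every $L$ and $k\ge1$,

$$QEX(L)\langle k\rangle-\bigcup_{a\in\mathbb N}[1,2^k-1]BC^a\neq\emptyset. \tag{1}$$

This gives one concept on which the query learner beats the teams. It does not say that the query learner can do what the teams do. Indeed, Lee shows that in $[+,<]$, and in the other languages covered by the reductions and lifting theorem of [GH02, GL97], no bounded number of queries simulates all teams of two.

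In $[+,\times]$ he obtains $QEX(L)\langle k\rangle=[1,2^k]EX$. That language, however, supplies all of arithmetic truth, whatever the target is. His first open problem asks for a language in which $Q\mathcal I(L)\langle k\rangle=[1,2^k]\mathcal I$ and the questions really concern the target.

We make this requirement precise as follows. Call a query *blind* if it does not mention the target, and call $L$ *limit-decidable* if the answers to blind queries are computable in the limit. Finitely many blind queries in such a language add nothing to passive learning. We answer three questions.

- *Can $k$ queries do everything a smaller team does?* Yes. There is a limit-decidable $L$ such that, for all $k\ge1$ and $a\in\mathbb N$,
$$[1,2^k-1]BC^a\subsetneq QBC^a(L)\langle k\rangle. \tag{2}$$
For $\mathcal I=EX^a$ and $\mathcal I=BC$ we even have $Q\mathcal I(L)\langle k\rangle=[1,2^k]\mathcal I$ (Theorem 3.5). The learners use no numerals, and the blind queries without numerals are decidable.

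- *Is the team size in (2) optimal?* For $a\ge1$ it is, in every limit-decidable language and hence in every decidable one (Theorem 4.1).

- *What remains true in an arbitrary language?* For $EX$ and $BC$, the simulation of $2^k$ machines holds after a recoding of the concept. Hence every separation of a team of $2^k$ machines from another team type is already achieved by $k$ queries (Theorem 3.7).

For background on inductive inference and on queries, see [JORS99, GS97].

## 2 Notation and Basic Definitions

We use standard computability theory [Soa87], including the limit lemma and the recursion theorem, and the decidability of Presburger arithmetic. The partial computable functions are $\varphi_0,\varphi_1,\dots$, the total ones form $\mathbf{COMP}$, and $K$ is the halting set. We write $f[t]$ for the string $f(0)\cdots f(t-1)$. The criterion $EX^*$ allows the final program any finite number of anomalies. Inference machines are total.

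### 2.1 Query Languages and Inference Models

Every query language contains first order logic with equality, a numeral for each number, and a symbol $\mathcal F$ for the target. A language is named by its remaining symbols, which must denote computable functions or relations. A query is a sentence. As in [Lee05], a query inference machine also reads the data. The type $Q\mathcal I(L)\langle *\rangle$ allows finitely many queries on each target.

**Definition 2.1** A query is *blind* if $\mathcal F$ does not occur in it. $\mathrm{Th}(L)$ is the set of true blind queries, numerals allowed. $L$ is *limit-decidable* if $\mathrm{Th}(L)\le_T K$.

Suppose a learner asks finitely many queries in such a language, all of them blind. A passive machine can, at time $t$, rerun it for $t$ steps with the current approximations to the answers. For large $t$ this is an initial part of the true run, so the passive machine learns the same functions. See [FGJ+94] for learning with finitely many oracle questions.

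## 3 Main Results

We start from the following results.

**Theorem 3.1** [Lee05, Theorems 3.1 and 3.5] For any $L$ and $k\ge1$, statement (1) holds, and $Q\mathcal I(L)\langle k\rangle\subseteq[1,2^k]\mathcal I$ for every passive type $\mathcal I$.

Our first lemma puts a team in normal form. Part a) uses amalgamation [CS83] and the familiar idea of counting the members that settle down (compare [PS88]).

**Definition 3.2** Let $M_1,\dots,M_n$ be a team and $f$ a function. Put $e_{i,t}=M_i(f[t])$. Let $\mathrm{Err}(e,t)$ be the set of $x<t$ on which $\varphi_e$ converges within $t$ steps to a value other than $f(x)$.

- a) Under $EX^a$, $M_i$ has a *fault* at step $t$ if the pair $(e_{i,t},\mathrm{Err}(e_{i,t},t))$ differs from the pair at step $t-1$. Under $BC$, it has a fault at step $t$ if the set $\{t'\le t:\mathrm{Err}(e_{i,t'},t)\ne\emptyset\}$ grows at that step. It is *sound* on $f$ if it has finitely many faults.
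- b) A concept $\mathcal P$ is *listed* if there are uniformly decidable relations $\Gamma_0,\Gamma_1,\dots\subseteq\mathbb N^2$ such that $\mathcal P$ consists of the total functions whose graph is some $\Gamma_i$.

A member that learns $f$ is sound on $f$.

**Lemma 3.3** Let $\mathcal I$ be $BC$ or $EX^a$, with $a\in\mathbb N\cup\{*\}$. Let $M_1,\dots,M_n$ witness $\mathcal C\in[1,n]\mathcal I$.

- a) For $1\le c\le n$ there is a machine $U_c$ that $\mathcal I$-learns each $f\in\mathcal C$ on which exactly $c$ members are sound.
- b) If $\mathcal P$ is listed, then $\mathcal P\in EX$, and $U_n$ can be chosen to learn all of $\mathcal C\cap\mathcal P$ as well.

**Proof:** a) At step $t$, select the $c$ members with the fewest faults, breaking ties by index. Output the following program. On the union of their sets $\mathrm{Err}(e_{i,t},t)$, it gives the value of $f$ from a table. Elsewhere it runs their current programs in parallel and returns the first value found.

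Eventually the selected members are exactly the sound ones. From some point on, the resulting program gives no wrong value, and it converges wherever the successful member's program does. Under $EX^a$ the selected programs and the table also stabilize.

b) Let $E$ choose, at step $t$, the least $i\le t$ such that $\Gamma_i$ agrees with the graph of $f$ on $[0,t)^2$, or $i=t$ if there is none. It conjectures the program that on input $x$ searches for $y$ with $(x,y)\in\Gamma_i$. Its choice stabilizes if and only if $f\in\mathcal P$, and then its conjecture is correct.

The new machine follows $E$ if some member has had a fault since $E$ last changed its choice. Otherwise it follows the old $U_n$.

Let $f\in\mathcal C$. If all members are sound, the new machine eventually follows either the old $U_n$ or a stabilized $E$, and both succeed. If some member is unsound and $f\in\mathcal P$, it eventually follows $E$. ■

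The next lemma supplies the language. Its structure is definable in Presburger arithmetic, but every computable target outside a listed concept makes multiplication definable in it.

We build the isomorphism by finite injury, in the manner of Ash and Nerode [AN81], with the usual permitting method [Soa87]. Presenting a relation through witnesses is reminiscent of Marker's extensions [Mar89]. Pakhomov [Pak22] also exploits the choice of primitives when building computable models.

**Lemma 3.4** Let $A$ be a noncomputable c.e. set. There are computable unary functions $p_1,p_2,p_3$ such that $L_A=[p_1,p_2,p_3]$ has the following properties.

- a) $\mathrm{Th}(L_A)\le_T A$, and the blind queries without numerals are decidable.
- b) There are a listed concept $\mathcal P$ and a numeral-free query $\rho$ that is true of every $f\in\mathbf{COMP}-\mathcal P$.
- c) From a query $\psi$ in $[+,\times]$ one can compute a numeral-free query $\psi^*$ in $L_A$ that has the same answer on every function satisfying $\rho$.

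**Proof:** Put
$$W=\{(x,y,z)\in\mathbb N^3:z\neq2(x+y+1)\},\qquad q_j(x_1,x_2,x_3)=(x_j,x_j,x_j).$$
The set $W$ contains all diagonal triples, so $\mathcal W=(W,q_1,q_2,q_3)$ is a structure.

We will build a permutation $\pi\le_T A$ of $\mathbb N$, acting on tuples coordinatewise, and a computable one-to-one enumeration $\nu$ of $D=\pi^{-1}(W)$. The functions $p_j=\nu^{-1}q_j\nu$ are then computable. Since $\pi$ commutes with each $q_j$, the map $h=\pi\nu$ is an isomorphism from $(\mathbb N,p_1,p_2,p_3)$ to $\mathcal W$. A blind query thus becomes a Presburger sentence once $h$ is known on its numerals, which gives a).

*Requirements.* A sequence $\bar v^0,\dots,\bar v^{N-1}$ of $6$-tuples, together with a set $J$ of coordinates, is a *sunflower* if:

- the tuples agree outside $J$;
- they have the same pattern of equalities between coordinates;
- an entry of a tuple at a coordinate in $J$ occurs neither outside $J$ nor in any of the other tuples.

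The entries at coordinates in $J$ are the *petals*.

Let $R_0,R_1,\dots$ list the pairs $(e,\eta)$ with $\eta$ a nonempty binary string. A *witness* for $(e,\eta)$ is a sunflower of length $|\eta|$ with $\bar v^i=(\nu(u_i),\nu(u'_i))$, where $\varphi_e(u_i)$ converges and
$$\varphi_e(u_i)=u_i'\iff\eta(i)=1. \tag{3}$$
It is *visible* at stage $s$ if its triples have already been enumerated and these computations take at most $s$ steps. Fix a computable one-to-one enumeration $\alpha$ of $A$.

**Initialization.** Let $\pi_0$ be the identity. No requirement holds a witness.

**Stage $s$:**

1. Find the least $n\le s$ such that $R_n$ holds no witness, but has a visible witness in which every petal $v$ satisfies the following:
   - $v>\alpha(s)$ and $\pi_s(v)>n$;
   - $v$ occurs in no witness held by any $R_{n'}$ with $n'<n$.

   If there is no such $n$, put $\pi_{s+1}=\pi_s$ and go to step 3. Otherwise $R_n$ *acts*: it holds this witness, and all $R_{n'}$ with $n'>n$ lose theirs.

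2. Choose $B>s$ such that $\pi_s$ fixes all numbers $\ge B$. For each petal $v$, lying in $\bar v^i$ and first occurring there at coordinate $j\in\{1,\dots,6\}$, put
$$y=2B+12i+2j-1,\qquad \pi_{s+1}(v)=y,\qquad \pi_{s+1}(y)=\pi_s(v).$$
Elsewhere $\pi_{s+1}=\pi_s$. Distinct petals get distinct $y$, so $\pi_{s+1}$ is a permutation.

3. Extend $\nu$ by all new triples in $[0,s]^3$ that $\pi_{s+1}$ maps into $W$.

**End of construction**

*The limit.* By induction on $n$, each $R_n$ acts finitely often. At a stage $s\ge v$, the image of $v$ changes only if $\alpha(s)<v$. Hence $\pi=\lim_s\pi_s$ exists and $\pi\le_T A$. At a stage $s\ge y$, the preimage of $y$ changes only if some $R_n$ with $n<y$ acts. Hence $\pi$ is a permutation.

Next, an enumerated triple is mapped into $W$ at all later stages. A triple enumerated before stage $s$ has entries below $s$, so step 2 affects it only if it contains a petal. If its third entry is a petal, the image of that entry is odd. Otherwise the third image is below $B$, while one of the first two is above $B$. In both cases the equation $z=2(x+y+1)$ fails. Together with step 3, this shows that $\nu$ enumerates exactly $\pi^{-1}(W)$.

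*The concept $\mathcal P$.* The *$l$-type* of a $6$-tuple records which coordinates are equal, and the position and value of each entry below $l$. Put
$$G_f=\{(\nu(u),\nu(f(u))):u\in\mathbb N\}\subseteq D\times D.$$
Let $\mathcal P$ consist of those $f$ such that, for some $l$, membership of a tuple of $D\times D$ in $G_f$ depends only on its $l$-type. There are finitely many $l$-types for each $l$, and $\nu$ is computable. So $\mathcal P$ is listed.

*The requirements are met.* Let $f=\varphi_e\in\mathbf{COMP}-\mathcal P$ and $R_n=(e,\eta)$. For each $l$, choose $\bar v_l\in G_f$ and $\bar w_l\in(D\times D)-G_f$ of the same $l$-type. Pass to a subsequence along which the equality pattern is fixed and each coordinate of $\bar v_l$ is either constant or tends to infinity. Let $J$ be the set of coordinates of the second kind.

For large $l$, the tuple $\bar w_l$ has the same constants outside $J$, and its coordinates in $J$ also tend to infinity. For $i=0,1,\dots$, choose $\bar v_l$ if $\eta(i)=1$ and $\bar w_l$ otherwise, with $l$ increasing fast enough. This gives witnesses for $R_n$ whose petals are all as large as we please.

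Suppose $R_n$ never holds a witness permanently. Go to a stage beyond $n$ after which none of $R_0,\dots,R_n$ acts and the preimages of $0,\dots,n$ are fixed. From then on, the conditions of step 1 other than $v>\alpha(s)$ exclude only a fixed finite set of petals. Given $m$ above this set, search for a later stage at which a witness with all petals greater than $m$ is visible. No number $\le m$ enters $A$ after that stage, since $R_n$ would act. So $A$ is computable, a contradiction.

Thus $R_n$ holds a witness permanently, and its petals are never moved again. By step 2, $\pi(\bar v^i)=\bar x+i\bar d$ for some $\bar x\in\mathbb N^6$ and $\bar d\in\{0,12\}^6$. By (3), and since $\eta$ was arbitrary, every finite subset of $\mathbb N$ has the form
$$S(\bar x,\bar d,N)=\{i<N:\bar x+i\bar d\in\pi(G_f)\},\qquad \bar d\in\{0,12\}^6. \tag{4}$$

*The query $\rho$.* For any $f$, the map $h$ carries $(\mathbb N,p_1,p_2,p_3,f)$ to $(\mathcal W,hfh^{-1})$. We work in the latter structure and identify $\mathbb N$ with the diagonal, which is the set of fixed points of $q_1$.

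The relation $z=2(x+y+1)$ is definable: it says that no element has images $x,y,z$ under $q_1,q_2,q_3$. Hence $x+y=x'+y'$ is definable. Zero is the only $x$ for which $y+y'=x+x$ implies $y=x$. So addition and order are definable.

The $6$-ary relation $\pi(G_f)$ is definable by applying the $q_j$ to $w$ and $\mathcal F(w)$. Therefore one formula, independent of $f$, defines the family (4). Its members are finite, and it contains the empty set.

Let $\rho$ say that this family is closed under adding one element. Then $\rho$ holds exactly when the family consists of all finite sets. This proves b).

*The translation.* When $\rho$ holds we can quantify over finite sets, and multiplication is definable by the classical argument. For $x>0$, we have $x\mid y$ if and only if some finite set contains $y$ and, with each nonzero member $z$, also contains a $z'$ with $z'+x=z$. Then use
$$x^2+x=\mathrm{lcm}(x,x+1),\qquad (x+y)^2=x^2+2xy+y^2.$$

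Since $h\le_T K$, the graph of $h:\mathbb N\to\mathbb N^3$ is arithmetical, and so it is now definable. Finally,
$$f(u)=u'\iff(h(u),h(u'))\in\pi(G_f).$$
Thus fixed numeral-free formulas define $(\mathbb N,+,\times,f)$ on the diagonal. Let $\psi^*$ be the translation of $\psi$ by these formulas. ■

**Theorem 3.5** Let $A$ be any noncomputable c.e. set. The language $L_A$ satisfies $\mathrm{Th}(L_A)\le_T A$, and for every $k\ge1$:

- a) $[1,2^k-1]BC^a\subsetneq QBC^a(L_A)\langle k\rangle$ for all $a\in\mathbb N$.
- b) $Q\mathcal I(L_A)\langle k\rangle=[1,2^k]\mathcal I$ for $\mathcal I=BC$ and for $\mathcal I=EX^a$, $a\in\mathbb N\cup\{*\}$.

Each simulation uses $k$ fixed numeral-free queries, asked before any data are read.

**Proof:** Take $\mathcal P$ and $\rho$ from Lemma 3.4. Let $d(f)\in[0,2^k)$ be any quantity that is arithmetically definable from $f$. Let $\beta_j$ be a query in $[+,\times]$ saying that its $j$-th binary digit is $1$. The answers to
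$$\rho\wedge\beta_1^*,\ \dots,\ \rho\wedge\beta_k^*$$
spell $d(f)$ if $f$ satisfies $\rho$. Otherwise they spell $0$, and in that case a computable $f$ lies in $\mathcal P$.

a) Given a team $M_1,\dots,M_{2^k-1}$, let $d(f)$ be the least $i$ such that $M_i$ $BC^a$-learns $f$, or $0$ if there is none. On answer $i\ge1$, follow $M_i$. On answer $0$, follow the learner for $\mathcal P$. The inclusion is proper by (1).

b) One inclusion is in Theorem 3.1. For the other, take a team of $n=2^k$ machines for $\mathcal C$, and the machines $U_c$ of Lemma 3.3, with $U_n$ chosen as in part b) of that lemma. Let $d(f)$ be the number of unsound members, reduced modulo $n$. On answer $d$, follow $U_{n-d}$.

If $f\in\mathcal C$ satisfies $\rho$, exactly $n-d$ members are sound, so $U_{n-d}$ succeeds. Otherwise $f\in\mathcal C\cap\mathcal P$ and we follow $U_n$, which succeeds too. ■

If $A$ is chosen Turing incomplete, the blind queries of $L_A$ cannot decide the halting problem.

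**Corollary 3.6** $\mathbf{COMP}\in QEX(L_A)\langle *\rangle$.

**Proof:** Ask $\rho$. If it is false, follow the learner for $\mathcal P$. Otherwise ask the translation of "$\mathcal F=\varphi_e$" for $e=0,1,\dots$ until the answer is yes. ■

By [Lee05, Corollary 4.4], the equality for $EX$ fails in some languages. The next theorem shows that comparisons with passive teams cannot detect this failure. A *team type* is $[m,m']EX^a$ or $[m,m']BC^a$, where $m$ of $m'$ machines must succeed. The machines may use any fixed oracle.

**Theorem 3.7** Let $L$ be any query language, $k\ge1$, $\mathcal I\in\{EX,BC\}$, and $\mathcal J$ a team type. Then
$$Q\mathcal I(L)\langle k\rangle\subseteq\mathcal J\iff[1,2^k]\mathcal I\subseteq\mathcal J.$$

**Proof:** The implication from right to left follows from Theorem 3.1. For the converse, let a team of $n=2^k$ machines learn $\mathcal C$. Let $c_j(t)$ be the $j$-th smallest fault count on $f$ at step $t$. It starts at $0$, grows in steps of at most $1$, and is unbounded exactly when fewer than $j$ members are sound.

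Split the numbers above $n$ into infinite computable sets $V,T_1,\dots,T_n,Z_1,\dots,Z_n$. Write $V(x)$ for the $x$-th element of $V$, and likewise for the other sets. Define $\tilde f$ to be $0$ on $[0,n]$ and $j$ on $T_j$, and put
$$\tilde f(V(x))=V(f(x)),\qquad \tilde f(Z_j(t))=T_j(c_j(t)).$$
Each of $f$ and $\tilde f$ is uniformly computable from the other.

The query $(\forall y)(\exists x)[\mathcal F(y)=j\to\mathcal F(x)=y]$ is true of $\tilde f$ exactly when $c_j$ is unbounded. So, for $f\in\mathcal C$, binary search finds the number $c$ of sound members with $k$ queries. Running $U_c$ and converting its programs shows that $\{\tilde f:f\in\mathcal C\}\in Q\mathcal I(L)\langle k\rangle$.

A program for $\tilde f$ converts effectively into a program for $f$ with no more anomalies. Hence if the recoded concept is in $\mathcal J$, so is $\mathcal C$. ■

## 4 Relationships with Team Inference

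In Theorem 3.5 a), one of the $2^k$ answers is spent on the concept $\mathcal P$. We now show that for $a\ge1$ no limit-decidable language avoids such a loss.

The proof uses nested levels of diagonalization, as in [Smi82, Lee05], with one added device. Two team members share the cost of refuting a conjecture, so that it makes $a+1$ errors while neither of them makes more than $a$.

**Theorem 4.1** Let $L$ be limit-decidable, and let $k,a\ge1$ be integers. Then
$$[1,2^k]BC^a-QBC^a(L)\langle k\rangle\ne\emptyset.$$

**Proof:** Put $n=2^k$. Call a value $2+\langle e_1,\dots,e_n\rangle$ an *announcement*. On input $\sigma$, the machine $M_i$ takes $e_i$ from the last announcement in $\sigma$, or $e_i=0$ if there is none. It outputs a program that agrees with $\sigma$ below $|\sigma|$ and with $\varphi_{e_i}$ elsewhere. Let $\mathcal C$ consist of the computable functions that some $M_i$ $BC^a$-learns.

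Suppose a machine with $k$ queries $BC^a$-learns $\mathcal C$. Running it with each fixed string of $k$ answers gives passive machines $N_1,\dots,N_n$. Let $\chi(f)$ be the index of the string of true answers on $f$, padded with zeros. Then $N_{\chi(f)}$ learns $f$ whenever $f\in\mathcal C$. Write $\gamma_{j,\sigma}$ for $\varphi_{N_j(\sigma)}$.

A query about $\tau0^\infty$ can be turned into a blind query by substituting a finite table for $\mathcal F$. The oracle $K$ can answer it, and can also tell whether another query will be asked. So there is a computable approximation $\chi_s(\tau)\in\{1,\dots,n\}$ with
$$\lim_s\chi_s(\tau)=\chi(\tau0^\infty).$$

We build a string $\tau$ in rounds. Some of its positions are *spare*, and only these may be changed later. By the recursion theorem, we may use programs $e_i^r$ ($r\in\mathbb N$, $1\le i\le n$) whose values we enumerate during the construction. Giving a program a value at an argument where it already has one has no effect.

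Each *level* $l\in\{1,\dots,n\}$ has a *target* $j_l$ and a *boundary* $b_l$. The targets always form a permutation of $1,\dots,n$.

**Initialization.** $\tau$ is empty, $j_l=l$ and $b_l=0$.

**Round $r$:**

1. Append to $\tau$ a $0$ at a spare position, and then the announcement $2+\langle e_1^r,\dots,e_n^r\rangle$. Put $g=\tau0^\infty$.

2. For $s=|\tau|,|\tau|+1,\dots$ do the following. Let $i$ be the level with $j_i=\chi_s(\tau)$. Let $u\ge|\tau|$ be least with $\chi_u(\tau)=\dots=\chi_s(\tau)$.
   - a) Give the value $0$ on $[|\tau|,s]$ to $e_2^r$ if $i=1$, and to $e_1^r$ if $i\ge2$.
   - b) Look for $t\in[u,s]$ and $X\subseteq[t,s]$ such that $\gamma_{j_i,g[t]}$ converges on $X$ within $s$ steps. Here $|X|=1$ if $i=1$, and $|X|=a+1$ if $i\ge2$.
   - c) If they are found, replace $\tau$ by $g[s+1]$. Set its values on $X$ to bits that differ from $\gamma_{j_i,g[t]}$, and go to step 3.

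3. Level $l$ *can act* if there is $t\in[b_l,|\tau|]$ with the following property. By assigning bits to some spare positions in $[t,|\tau|)$, at most $a$ of them if $l=1$, we can make $\tau$ disagree with $\gamma_{j_l,\tau[t]}$ at $a+1$ arguments where the latter converges within $|\tau|$ steps. The highest level that can act, if any, *acts* by making such an assignment.

4. If level $l$ acted, do the following.
   - a) Set $b_1,\dots,b_l$ to $|\tau|$.
   - b) Replace $j_l$ by the next member of the set $\{j_1,\dots,j_l\}$ in increasing cyclic order. Give the other members of this set to the lower levels in increasing order.
   - c) Give the values of $\tau$ to all $e_i^{r'}$ with $i\le l$ and $r'\le r$.

   If no level acted, give the values of $\tau$ to each $e_1^{r'}$ with $r'\le r$ such that no level acted in rounds $r',\dots,r$.

**End of construction**

We always have $b_1\ge\dots\ge b_n$. If step 2 ends with $i\ge2$, then level $i$ can act without changing anything, so some level $\ge2$ acts in that round.

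*Every round ends.* Suppose step 2 runs forever in round $r$. Then $i$ and $u$ stabilize, with $j_i=\chi(g)$. One of $e_1^r,e_2^r$ gets the value $0$ at every argument $\ge|\tau|$, so $g\in\mathcal C$. But $\gamma_{\chi(g),g[t]}$ has finite domain for all $t\ge u$. Hence $N_{\chi(g)}$ does not learn $g$, a contradiction.

*The limit function.* Let $m$ be the highest level that acts infinitely often, or $m=0$ if there is none. Consider only *late* rounds, meaning those after the last action of any level above $m$.

If $m\ge1$, positions below $b_m$ never change in late rounds, and $b_m$ tends to infinity. If $m=0$, the string is only extended. In both cases it converges to a computable function $f$.

*$f\in\mathcal C$.* Put $i^*=\max(m,1)$. Every round makes an announcement. So it suffices to show that, for each late $r$, the program $e_{i^*}^r$ is total and has at most $a$ wrong values. Totality follows from step 4.

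Suppose $m\ge2$. The values given to $e_m^r$ in step 4 are final. It receives values in step 2 only if $m=2$. These are zeros at positions that are not spare, so they can be wrong only on $X$. If step 2 ended with $i=1$, then $|X|=1\le a$. If it ended with $i\ge2$, then $e_2^r$ received zeros only below $u$, and these miss $X$.

Suppose $m\le1$. Then step 2 ends with $i=1$ in every late round. So $e_1^r$ receives zeros only below $u$, and they are correct. Until the first action in a round $\ge r$, it copies the current string. That action, if it occurs, changes at most $a$ positions and makes the whole current string final. All values it receives from then on are final.

*No $N_j$ learns $f$.* If $m\ge1$, the set $\{j_1,\dots,j_m\}$ is fixed in late rounds, and level $m$ cycles through it. Each late action of level $m$ leaves its target with a conjecture on some $f[t]$, $t\ge b_m$, that has $a+1$ permanent errors. So all these machines fail.

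Now let $l>m$, so that $j_l$ and $b_l$ are fixed in late rounds. Suppose $l\ge2$ and $\gamma_{j_l,f[t]}$ has cofinite domain for some $t\ge b_l$. Then it converges on $a+1$ spare positions $\ge t$. Level $l$ can therefore act in all sufficiently late rounds, which contradicts the choice of $m$. So $N_{j_l}$ fails.

The remaining case is $l=1$ and $m=0$. Each late round supplies a new $t\ge b_1$ such that $\gamma_{j_1,f[t]}$ gives a wrong value at a position that is not spare. If this function had cofinite domain, level $1$ could eventually act using $a$ spare positions. So infinitely many conjectures of $N_{j_1}$ have infinitely many anomalies.

Thus $f\in\mathcal C$, but $N_{\chi(f)}$ does not learn $f$. This is a contradiction. ■

**Corollary 4.2** Let $k\ge1$, and let $\mathcal I$ be $EX^a$ with $a\in\mathbb N\cup\{*\}$, or $BC^a$ with $a\in\mathbb N$. There is a limit-decidable $L$ with $Q\mathcal I(L)\langle k\rangle=[1,2^k]\mathcal I$ if and only if $\mathcal I$ is some $EX^a$ or is $BC$. In the remaining cases, the largest $n$ for which $[1,n]\mathcal I\subseteq Q\mathcal I(L)\langle k\rangle$ holds in some limit-decidable $L$ is $2^k-1$.

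**Proof:** Combine Theorems 3.5 and 4.1. ■

## 5 Open problems

- *Decidability with numerals.* We can put $\mathrm{Th}(L)$ below any nonzero c.e. degree, but we have not made it decidable. Can $QEX(L)\langle k\rangle=[1,2^k]EX$ hold for some $k\ge1$ when $\mathrm{Th}(L)$ is decidable? For $BC^a$ with $a\ge1$, Theorem 4.1 rules out the corresponding equality.

- *The cost of the last team member.* If $QBC^1(L)\langle k\rangle=[1,2^k]BC^1$ for some $k\ge1$, then $\mathrm{Th}(L)\not\le_T K$. Must $\mathrm{Th}(L)\oplus K$ compute $\emptyset''$?
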